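# Deconditional Downscaling with Learnt Kernels Is Inconsistent for Smooth Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deconditional posterior recovers a high-resolution field from aggregate observations by inverting an estimated conditional mean operator. Its kernels are commonly learnt by marginal likelihood, but one of them defines the operator being inverted. We ask which field the tuned posterior recovers. For general kernels and aggregation laws, we show that a sufficiently smooth field is never recovered: the posterior mean either diverges or converges to an explicit function that is *orthogonal to the truth* in the prior's reproducing kernel Hilbert space. In the associated sequence model we find the exact smoothness threshold for consistency, and a range below it where smoother fields are learnt more slowly. In the same model, learning the lengthscale of a Gaussian mediator kernel makes the posterior mean diverge for every power-law field smoother than the prior's sample paths. Freezing the operator restores consistency.

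## 1 Introduction

Environmental quantities are often measured on coarse pixels, while their explanatory covariates come on a much finer grid. Chau, Bouabid and Sejdinovic [1] combine the two through a mediating variable $Y$. They model a coarse response as a noisy value of $\mathbb E[f(X)\mid Y]$, estimate this conditional expectation from bags of fine covariates, and place a Gaussian process (GP) prior on $f$. The resulting posterior mean is the deconditional estimator of Hsu and Ramos [2]. Both works advocate learning kernel hyperparameters by maximising the marginal likelihood, or *evidence*.

Convergence theory for this estimator and for kernel instrumental variable regression [1, 3, 4] prescribes the regularisation in advance. The theory of evidence maximisation [5, 6, 7] tunes the prior under a known likelihood. There, a field much smoother than the prior can cost a suboptimal rate, but it is still recovered [5].

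Neither theory describes the procedure above, in which the mediator kernel enters the *likelihood*. The closest earlier work is by Zhang et al. [8]. They observe that joint optimisation often sends the first-stage lengthscale or ridge to extreme values, attribute this to problems of identifiability and convergence, and fix these parameters by hand. Harmful feedback between the stages of a model is also familiar from modular Bayesian inference [9].

In this work we determine what the tuned posterior converges to. The evidence turns out to discriminate sharply between operators, and to select a wrong one. To our knowledge, neither this limit nor the smoothness at which it appears was known. We make four contributions.

- We compute the limit of the tuned posterior mean, for finite bags and with direct or indirect matching (Theorem 3.2).
- We prove consistency when the operator is frozen and enough bags are available (Proposition 3.4).
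- In a sequence model, we obtain the sharp consistency threshold and the exact rates leading up to it (Theorem 4.1).
- In that model, we show that learning a Gaussian lengthscale makes any excess smoothness harmful (Theorem 4.3).

## 2 Background Materials

### 2.1 Notations

Let $k$ and $\ell$ be bounded measurable kernels on $\mathcal X$ and $\mathcal Y$, with separable reproducing kernel Hilbert spaces $\mathcal H_k,\mathcal H_\ell$ and feature maps $k_x,\ell_y$. Write
$$C=\mathbb E[\ell_Y\otimes\ell_Y],\qquad C_{YX}=\mathbb E[\ell_Y\otimes k_X],\qquad Tf=\mathbb E[f(X)\mid Y=\cdot\,].$$

We observe $N$ independent bags. Bag $i$ has a mediator $y_i\sim\mathbb P_Y$ and a fixed number $n_i\ge1$ of draws from $\mathbb P_{X|Y=y_i}$, whose features average to $\hat\mu_i\in\mathcal H_k$. We also observe $M$ responses
$$\tilde z_j=g_0(\tilde y_j)+\varepsilon_j,\qquad g_0=Tf_0 .$$
The $\tilde y_j$ are i.i.d. from $\mathbb P_Y$. The $\varepsilon_j$ are i.i.d. Gaussian, independent of everything else, and units are chosen to make their variance one.

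We treat both designs of [1], each with a range $\Lambda$ for the ridge parameter $\lambda$.

- **Direct matching:** $N=M$, $\tilde y_j=y_j$ and $\Lambda=(0,\infty)$.
- **Indirect matching:** the samples are independent, $M\lesssim N\le M^{O(1)}$ and $\Lambda=[N^{-1/2},\infty)$. This range contains every ridge prescribed by [1, Theorem 4.2].

Limits are in probability as $M\to\infty$, and "w.h.p." means with probability tending to one. The singular values of an operator $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\dots$.

### 2.2 The deconditional posterior and its evidence

Let $\hat C=\frac1N\sum_i\ell_{y_i}\otimes\ell_{y_i}$ and $\hat C_{YX}=\frac1N\sum_i\ell_{y_i}\otimes\hat\mu_i$. Let $\Psi^\top:\mathcal H_\ell\to\mathbb R^M$ evaluate a function at the $\tilde y_j$. Set
$$\hat T_\lambda=(\hat C+\lambda)^{-1}\hat C_{YX},\qquad B_\lambda=\Psi^\top\hat T_\lambda,\qquad W=(I+\tau B_\lambda B_\lambda^\top)^{-1}.$$
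The operator $\hat T_\lambda$ is the adjoint of the conditional mean shrinkage operator of [1]. For bags of equal size it agrees with the standard estimator.

Under the prior $\mathcal{GP}(0,\tau k)$, the deconditional posterior mean is $\hat f=\tau B_\lambda^\top W\tilde z$. Maximising the evidence amounts to minimising
$$J(\tau,\lambda)=\tilde z^\top W\tilde z-\log\det W-\|\varepsilon\|^2,$$
where the last term is a convenient constant. Multiplying $\ell$ by a constant is the same as dividing $\lambda$ by it. Learning the amplitudes of the two kernels therefore means learning $(\tau,\lambda)$, even when the nominal ridge is fixed.

## 3 Deconditioning with a learnt operator

All proofs are in Appendix A.

### 3.1 Limit of the tuned posterior

**Definition 3.1 (Tuned posterior).** A *tuned posterior* is the deconditional posterior at any measurable $(\hat\tau,\hat\lambda)\in(0,\infty)\times\Lambda$ with $J(\hat\tau,\hat\lambda)\le\inf J+O_P(\log M)$.

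We use three assumptions.

- **(A1)** $T$ is bounded from $\mathcal H_k$ to $\mathcal H_\ell$, and $Tf=0$ almost surely only if $f=0$.
- **(A2)** The operator $\Gamma=C_{YX}^\top CC_{YX}$ satisfies $\sigma_j(\Gamma)^{1/j}\to1$.
- **(A3)** $f_0\in\mathcal H_k\setminus\{0\}$, and $g_0=C_{YX}h$ for some $h\in\mathcal H_k$.

Assumption (A1) says that the conditional mean operator exists and that the field is identifiable. It gives $C_{YX}=CT$ and makes $\Gamma$ injective. Assumption (A2) holds for any polynomial eigenvalue decay. Assumption (A3) is a smoothness condition: in the example of Section 5 it asks for six square-integrable derivatives.

**Theorem 3.2 (Orthogonality or divergence).** *Under (A1)–(A3), every tuned posterior behaves as follows.*

*(a) If $\langle h,f_0\rangle_k<0$, then $\hat\lambda\to\lambda_*=-\|f_0\|_k^2/\langle h,f_0\rangle_k$ and*
$$\hat f\to f_0+\lambda_*h\ \text{ in }L^2(\mathbb P_X),\qquad\langle\hat f,f_0\rangle_k\to0 .$$
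*Moreover $\hat\tau\to0$, so the posterior variance vanishes uniformly.*

*(b) If $\langle h,f_0\rangle_k\ge0$, then $\hat\lambda\to\infty$ and $\hat f/\hat\lambda\to h$ in $L^2(\mathbb P_X)$. In particular, $\|\hat f-f_0\|_{L^2(\mathbb P_X)}\to\infty$.*

The mechanism is visible in the identity
$$(C+\lambda)^{-1}C_{YX}(f_0+\lambda h)=g_0 .$$
Every ridge explains the aggregates exactly, provided the field is distorted by $\lambda h$. We show that the complexity penalty in the evidence depends essentially only on $\tau/\lambda^2$. The evidence therefore minimises $\|f_0+\lambda h\|_k^2/\lambda^2$. This quantity is infinite at the correct value $\lambda=0$, and its stationarity condition is $\langle f_0+\lambda h,f_0\rangle_k=0$.

Because Definition 3.1 allows logarithmic slack, the evidence at any vanishing ridge in $\Lambda$ falls short of its supremum by more than every power of $M$. Rescaling $\hat f$ afterwards does not repair it either. Its limiting direction is parallel to $f_0$ only if $g_0$ is an eigenfunction of $C$.

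**Corollary 3.3 (Learnt noise).** *Suppose also that $T$ is Hilbert–Schmidt. Optimise the log evidence, to within $O_P(1)$, over the noise variance as well, with $\tau$ now the ratio of prior amplitude to noise variance. Restrict the search to $\lambda\ge N^{-1/2}$ and $\tau\le R(1+\lambda)^2$ for a fixed $R$. Then the conclusions of Theorem 3.2 about $\hat\lambda$ and $\hat f$ still hold.*

### 3.2 Freezing the operator

The next result isolates the cause of the failure and supports the remedy proposed in [8].

**Proposition 3.4 (Frozen operator).** *Assume (A1), (A2) and indirect matching with $N\ge M^2$. Fix $\lambda=N^{-1/2}$ and tune $\tau$ alone. Then $\hat f\to f_0$ in $L^2(\mathbb P_X)$ for every $f_0\in\mathcal H_k\setminus\{0\}$.*

In this regime the search in Theorem 3.2 contains a consistent estimator, and the evidence rejects it.

## 4 Deconditioning as a sequence problem

To find where the failure begins, we pass to the white noise model used in [5, 6]. It idealises infinitely many bags and operators with a common eigenbasis. The prior variances are $\tau j^{-1-2\alpha}$, the multipliers of $T$ are $j^{-\gamma}$, and the eigenvalues of $C$ are $\ell_j$, where $\alpha>0$ and $\gamma\ge0$. We observe
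$$Z_j=\sqrt M\,j^{-\gamma}f_{0,j}+\varepsilon_j,\qquad |f_{0,j}|\asymp j^{-1/2-s},\qquad j\ge1 .$$
Thus the field has smoothness $s>0$, and prior sample paths have smoothness $\alpha$. Put
$$b=1+2\alpha+2\gamma,\qquad p=1+2s+2\gamma,\qquad n=M^{1/p}.$$
The usual minimax error at smoothness $s$ is $n^{-s}$.

The ridge multiplies coordinate $j$ of $T$ by $S_j=\ell_j/(\ell_j+\lambda)$. With $v_j=M\tau j^{-b}S_j^2$ and $H_j=v_j/(1+v_j)$, the objective and the posterior mean become
$$J=\sum_j\{\log(1+v_j)-H_jZ_j^2\}+\text{const},\qquad \hat f_j=\frac{j^\gamma H_jZ_j}{\sqrt M\,S_j}.$$

### 4.1 A sharp threshold

First take a Matérn-type mediator kernel, $\ell_j=j^{-\beta}$ with $\beta>1$. We minimise $J$ over $\tau$ and $\lambda\in[0,\infty]$. The endpoint $\lambda=\infty$ denotes the limit at fixed $\tau/\lambda^2$, along which $\hat f$ diverges. Define
$$R_n^2=\sum_{j\le n}j^{2\beta-2s-1},\qquad\vartheta=\frac{\alpha+\beta-s}{\beta-1/2}.$$

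**Theorem 4.1 (Phase diagram).** *The tuned posterior mean is consistent if and only if $s<\alpha+\beta$. More precisely, the following hold w.h.p.*

1. *If $s<\alpha+\frac12$, then $\hat\lambda\lesssim n^{-\beta}$ and $\|\hat f-f_0\|_2\lesssim n^{-\beta}R_n$. This is the minimax rate when $s<\beta$. At $s=\alpha+\frac12$ the same bounds hold up to a power of $\log n$.*
2. *If $\alpha+\frac12<s<\alpha+\beta$, then $\hat\lambda\asymp n^{-\beta\vartheta}$ and $\|\hat f-f_0\|_2\asymp n^{-\beta\vartheta}R_n$.*
3. *If $s=\alpha+\beta$, then $\hat\lambda\gtrsim1$. If $s>\alpha+\beta$, then $\hat\lambda=\infty$.*

In the second regime the exponent of $M^{-1}$ in the error is $\{\beta\vartheta-(\beta-s)_+\}/p$. It decreases strictly to zero as $s$ grows. Once the field lies in $\mathcal H_k$, further smoothness only slows its recovery.

### 4.2 Learning the lengthscale

Now take a Gaussian mediator kernel, $\ell_j=e^{-wj^2}$, and learn $w>0$ too. Let $|f_{0,j}|=j^{-1/2-s}$ with $s>\alpha$.

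**Proposition 4.2 (An infinite ridge dominates).** *For every $M$ and every $(\tau,\lambda,w)\in(0,\infty)^3$, some limiting choice with $\lambda=\infty$ has at least as large an expected log evidence in every coordinate simultaneously.*

**Theorem 4.3 (Divergence for any excess smoothness).** *Let $(\hat\tau,\hat\lambda,\hat w)$ minimise $J$ over $(0,\infty)^3$ to within $O_P(1)$. For every $s>\alpha$, we have $\hat\lambda\to\infty$ and $\|\hat f-f_0\|_2\to\infty$.*

## 5 Deconditional downscaling on the circle

Case (a) of Theorem 3.2 occurs with standard kernels. On $\mathbb R/2\pi\mathbb Z$, let $k=\ell$ be the periodic Matérn-3/2 kernel $\sum_{\omega\in\mathbb Z}(1+\omega^2)^{-2}e^{i\omega(x-x')}$. Then $\mathcal H_k$ is the Sobolev space $H^2$. Let $Y$ have density $p_Y(y)=1+\frac12\cos3y$ relative to the uniform law, and let $X$ be $Y$ plus standard Laplace noise.

The operator $T$ has Fourier multiplier $(1+\omega^2)^{-1}$, which gives (A1), and $C_{YX}f=\ell*(p_Y\,Tf)$. Multiplication by $p_Y$ is an isomorphism of every Sobolev space. Hence $\|\Gamma^{1/2}f\|_k\asymp\|f\|_{H^{-6}}$, so $\sigma_j(\Gamma)\asymp j^{-16}$ and (A2) holds. Also $C_{YX}H^2=H^8=TH^6$, so (A3) holds for every nonzero $f_0\in H^6$.

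For instance, take
$$f_0=\tfrac{15}4+\tfrac1{10}\cos3x-\tfrac1{148}\cos6x,\qquad h=4-10\cos3x .$$
Direct calculation gives $Tf_0=C_{YX}h$, $\langle h,f_0\rangle_k=-35$ and $\|f_0\|_k^2=467/32$. Therefore $\hat\lambda\to467/1120$, and the posterior mean converges to approximately
$$5.42-4.07\cos3x-\tfrac1{148}\cos6x .$$
The main oscillation is recovered with the wrong sign and about forty times its true amplitude, while the posterior variance tends to zero.

The corresponding sequence model has $\alpha=3/2$, $\beta=4$ and $\gamma=2$. Theorem 4.1 gives the following exponents of $M^{-1}$ in the error.

| Smoothness $s$ | 1 | 2 | 3 | 5 | 5.5 |
|---|---|---|---|---|---|
| Minimax | 1/7 | 2/9 | 3/11 | 1/3 | 11/32 |
| Tuned posterior | 1/7 | 2/9 | 13/77 | 4/105 | inconsistent |

## 6 Discussion

The evidence scores the responses and never checks whether the estimated operator fits the bags. It can therefore explain smooth aggregates by an operator that blurs too much, and deconditioning then removes a blur that was never there.

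Our results are asymptotic, and they concern the exact evidence with a learnt prior amplitude. They do not cover the variational objective of [1] or bear on its reported experiments. Assumption (A2) excludes geometric eigenvalue decay. The results of Section 4 are proved in the sequence model only, and extending them to finite bags remains open.

## References

[1] S. L. Chau, S. Bouabid, D. Sejdinovic. Deconditional downscaling with Gaussian processes. arXiv:2105.12909, 2021.

[2] K. Hsu, F. Ramos. Bayesian deconditional kernel mean embeddings. ICML, 2019.

[3] R. Singh, M. Sahani, A. Gretton. Kernel instrumental variable regression. NeurIPS, 2019.

[4] D. Meunier, Z. Li, T. Christensen, A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

[5] B. Szabó, A. van der Vaart, H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 2013.

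[6] B. Knapik, B. Szabó, A. van der Vaart, H. van Zanten. Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Relat. Fields*, 2016.

[7] J. Rousseau, B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, 2017.

[8] Y. Zhang, K. Muandet, D. Sejdinovic, E. Fong, S. L. Chau. Instrumental and proximal causal inference with Gaussian processes. UAI, 2026. arXiv:2603.02159.

[9] F. Liu, M. J. Bayarri, J. Berger. Modularization in Bayesian analysis, with emphasis on analysis of computer models. *Bayesian Anal.*, 2009.

[10] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.

[11] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

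[12] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.

## A Proofs

### A.1 Proofs of Section 3

We use three published results.

- **Warren's bound [10].** A family of $m\ge2$ polynomials of degree at most $d$ in two variables takes at most $(4edm)^2$ sign patterns in $\{-1,0,1\}^m$.
- **Gaussian quadratic forms [11].** For $A\succeq0$, with probability at least $1-2e^{-x}$ we have $|\varepsilon^\top A\varepsilon-\operatorname{tr}A|\le2\|A\|_{HS}\sqrt x+2\|A\|x$.
- **Mirsky's inequality [12].** $\sum_j(\sigma_j(A+E)-\sigma_j(A))^2\le\|E\|_{HS}^2$.

Write $B=B_\lambda$, $H=I-W$, $g=\Psi^\top g_0$ and $f_\lambda=f_0+\lambda h$. Define
$$\phi(x)=\log(1+x)-\frac{x}{1+x},\qquad F_A(t)=\sum_j\phi\big(t\sigma_j(A)^2\big),$$
$$G=g^\top Wg=\min_{f\in\mathcal H_k}\big\{\|g-Bf\|^2+\|f\|_k^2/\tau\big\}.$$
Note that $0\le\phi(x)\le x$ and $x\phi'(x)=x^2/(1+x)^2$. Let $\Sigma=\mathbb E[k_X\otimes k_X]+f_0\otimes f_0$. This operator is trace class, and
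$$\|\Sigma^{1/2}f\|_k^2=\|f\|^2_{L^2(\mathbb P_X)}+\langle f,f_0\rangle_k^2 .$$

Fix $\rho\in(1,2]$ and put $\eta=\rho-1$. All $O_P$ and $o_P$ terms below are uniform in $\tau$, $t$ and $\lambda\in\Lambda$, but may depend on $\rho$.

**Lemma A.1 (Noise).** *We have*
$$G/\rho+F_B(\tau/\rho)-O_P(\log M)\le J\le\rho G+F_B(\rho\tau)+O_P(\log M),$$
*and $\|\Sigma^{1/2}\tau B^\top W\varepsilon\|_k^2=O_P(\tau\log M)$.*

*Proof.* Expanding the quadratic form gives
$$J=G+F_B(\tau)+2\varepsilon^\top Wg-(\varepsilon^\top H\varepsilon-\operatorname{tr}H).$$
The squared norm in the statement equals $\tau\,\varepsilon^\top\Xi\varepsilon$, where $\Xi=\tau WB\Sigma B^\top W$ has trace at most $\operatorname{tr}\Sigma/4$.

Condition on the bags and mediators. The entries of $H$ and $\Xi$ are uniformly bounded rational functions of $(\tau,\lambda)$, with positive denominators and degree $M^{O(1)}$. Compare each entry with the multiples of $M^{-3}$ in its range. By Warren's bound, the parameters fall into $M^{O(1)}$ classes, within each of which every entry varies by at most $M^{-3}$.

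Apply the Gaussian linear and quadratic tail bounds to one representative of each class, and take a union bound. Passing from a representative to its class costs $O_P(1)$, since $\|\varepsilon\|^2+\|g\|^2=O_P(M)$. This gives $\varepsilon^\top\Xi\varepsilon=O_P(\log M)$. As $\|Wg\|^2\le G$, it also gives, for every fixed $c>0$,
$$|J-G-F_B(\tau)|\le c\,(G+\operatorname{tr}H^2)+O_P(\log M).$$
By the formula for $x\phi'(x)$, both $F_B(\rho\tau)-F_B(\tau)$ and $F_B(\tau)-F_B(\tau/\rho)$ are at least $\rho^{-2}\log\rho\cdot\operatorname{tr}H^2$. Choosing $c$ small finishes the proof. ∎

We next compare every $B_\lambda$ with the single operator $D=\Psi^\top\hat C_{YX}$. Put $\tilde C=\Psi\Psi^\top/M$ and $L=\Psi^\top\Psi/M$. Since $\Psi^\top\tilde C=L\Psi^\top$,
$$D=(L+\lambda)B+E_\lambda,\qquad E_\lambda=\Psi^\top(\hat C-\tilde C)\hat T_\lambda. \tag{1}$$

The empirical operators are averages of independent bounded terms. Their Hilbert–Schmidt errors are therefore $O_P(N^{-1/2})$ for $\hat C$ and $\hat C_{YX}$, and $O_P(M^{-1/2})$ for $\tilde C$. For $\lambda\ge N^{-1/2}$,
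$$\|\hat T_\lambda\|\le\min\Big\{\|T\|+\frac{\|\hat C_{YX}-\hat CT\|}{\lambda},\ \frac{\|\hat C_{YX}\|}\lambda\Big\}=\frac{O_P(1)}{1+\lambda}. \tag{2}$$
Under direct matching $E_\lambda=0$ for all $\lambda$. In both designs, then,
$$\|E_\lambda\|_{HS}=O_P(1),\qquad\|D\|_{HS}^2=O(M),\qquad\|D^\top D/M-\Gamma\|=O_P(M^{-1/2}). \tag{3}$$

**Lemma A.2 (Complexity).** *For $0<t\le1$,*
$$F_B(\lambda^2t/\rho)-O_P(1)\le F_D(t)\le F_B\big(\rho(\lambda+\eta)^2t\big)+O_P(\log M).$$
*Moreover,*
$$\inf_{t\ge M^{-3/4}}\frac{F_D(\rho t)-F_D(t)}{\log M}\to\infty. \tag{4}$$

*Proof.* For a suitable $C_\rho$ we have $(x+y)^2\le\max(\rho x^2,C_\rho y^2)$. Mirsky's inequality then yields
$$F_{A+E}(t)\le F_A(\rho t)+C_\rho t\|E\|_{HS}^2 .$$
Apply this in both directions to $D$ and $B'=(L+\lambda)B$, using (1) and (3). The first inequality follows from $\sigma_j(B')\ge\lambda\sigma_j(B)$.

Since $\operatorname{tr}L$ is bounded, $L$ has at most $r=O(1/\eta)$ eigenvalues above $\eta$. Hence $\sigma_{j+r}(B')\le(\lambda+\eta)\sigma_j(B)$. The first $r$ singular values of $B'$ contribute $O_P(\log M)$ by (3). This proves the second inequality.

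By (A2), the number of eigenvalues of $\Gamma$ above $2M^{-1/4}$ grows faster than $\log M$. By (3), w.h.p. $\sigma_j(D)^2\ge M^{3/4}$ for all these indices. Each contributes at least $\frac14\log\rho$ to the numerator in (4). ∎

The points $f_\lambda/(1+\lambda)$ lie on the segment $[f_0,h]$. This segment avoids zero, because $f_0\ne0$, $h\ne0$ and $C_{YX}f_\lambda=(C+\lambda)g_0\ne0$. Thus $\|f_\lambda\|_k\ge c_0(1+\lambda)$ for some $c_0>0$.

**Lemma A.3 (Fit).** *For fixed $R$, uniformly over $\|f\|_k\le R(1+\lambda)$,*
$$\frac{\|\Gamma^{1/2}(f-f_\lambda)\|_k}{1+\lambda}\lesssim\frac{\|g-Bf\|}{\sqrt M}+o_P(1). \tag{5}$$
*Moreover, for some $c>0$, w.h.p. for all $\tau$ and $\lambda$,*
$$\min\Big\{cM,\frac{\|f_\lambda\|_k^2}{\rho\tau}\Big\}\le G\le\frac{\|f_\lambda\|_k^2}\tau+O_P\big((1+1/\lambda)^2\big). \tag{6}$$

*Proof.* From (1) and $C_{YX}f_\lambda=(C+\lambda)g_0$, we get
$$(L+\lambda)(g-Bf)=D(f_\lambda-f)+E_\lambda f+r_\lambda,$$
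where $r_\lambda=\Psi^\top\{(\tilde C-C)g_0-(\hat C_{YX}-C_{YX})f_\lambda\}$ has norm $O_P(1+\lambda)$. Together with (3), this proves (5). Taking $f=f_\lambda$ proves the upper bound in (6).

Consider the pairs $(f,v)$ with $v\in[f_0,h]$ and $\|f\|_k^2\le\|v\|_k^2/\rho$. They form a weakly compact set on which $f\ne v$. As $\Gamma$ is injective, $\|\Gamma^{1/2}(f-v)\|_k$ is bounded away from zero on this set. By (5), w.h.p. every $f$ with $\|f\|_k^2\le\|f_\lambda\|_k^2/\rho$ therefore has $\|g-Bf\|^2\ge cM$. This proves the lower bound. ∎

**Proof of Theorem 3.2.** Let $V(u)=\|h+uf_0\|_k^2$. This strictly convex quadratic attains its minimum $V_*>0$ over $u\ge0$ at
$$u_*=\big(-\langle h,f_0\rangle_k/\|f_0\|_k^2\big)_+ .$$
Put $\hat t=\hat\tau/(\hat\lambda+\eta)^2$ and $\hat J=J(\hat\tau,\hat\lambda)$. The three lemmas give
$$\hat J\ge\min\Big\{cM,\frac{\|f_{\hat\lambda}\|_k^2}{\rho^2(\hat\lambda+\eta)^2\hat t}\Big\}+F_D\big(\min\{1,\hat t/\rho^2\}\big)-O_P(\log M). \tag{7}$$
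Fix $\lambda'$ with $V(1/\lambda')\le\rho V_*$. Comparing $\hat J$ with $J(\lambda'^2t/\rho^2,\lambda')$ gives, simultaneously for all $t\le1$,
$$\hat J\le\rho^4V_*/t+F_D(t)+O_P(\log M). \tag{8}$$

*Step 1: the amplitude is not too small.* Taking $t=M^{-1/2}$ in (8) gives $\hat J=O_P(\sqrt M)$. So w.h.p. the minimum in (7) is its second term, and $1/\hat t=O_P(\sqrt M)$.

*Step 2: the amplitude vanishes.* Fix $a>0$ and take $t=a/\log M$. On the event $\hat t\ge\rho^3t$, inequalities (7) and (8) give $F_D(\rho t)-F_D(t)\le O_P(\log M)$. By (4), this event has vanishing probability. Thus $\hat t\log M\to0$.

*Step 3: the ridge converges.* Take $t=\hat t/\rho^3$, which lies in $[M^{-3/4},1]$ w.h.p. By (4), the difference between the $F_D$ terms in (7) and (8) absorbs the remainders. Hence w.h.p.
$$c_0^2\le\|f_{\hat\lambda}\|_k^2\le\rho^9V_*(\hat\lambda+\eta)^2 .$$
For $\rho$ close to one, this gives $\hat\lambda\ge\lambda_0:=c_0/(2\sqrt{V_*})$. It then gives $V(1/\hat\lambda)\le\rho^9(1+\eta/\lambda_0)^2V_*$. Since $\rho$ can be arbitrarily close to one, $1/\hat\lambda\to u_*$.

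*Step 4: the posterior mean.* At the tuned parameters, write $\hat f=\bar f+\hat\tau B^\top W\varepsilon$, where $\bar f$ attains the minimum defining $G$. By (6) and the preceding steps,
$$\|g-B\bar f\|^2+\|\bar f\|_k^2/\hat\tau\le\|f_{\hat\lambda}\|_k^2/\hat\tau+O_P(1)=O_P(\sqrt M).$$
Thus $d=(\bar f-f_{\hat\lambda})/(1+\hat\lambda)$ is bounded w.h.p., and (5) gives $\Gamma^{1/2}d\to0$. On bounded sets, $\Gamma^{1/2}d\to0$ implies weak convergence of $d$ to zero. Since $\Sigma$ is compact, $\Sigma^{1/2}d\to0$.

By Lemma A.1 and Step 2, the noise term divided by $1+\hat\lambda$ vanishes in the same seminorm. Therefore
$$\Sigma^{1/2}\big(\hat f/\hat\lambda-h-u_*f_0\big)\to0 .$$
Finally, $h\ne0$ in $L^2(\mathbb P_X)$ because $C_{YX}h\ne0$. The cases $u_*>0$ and $u_*=0$ are (a) and (b). ∎

**Proof of Corollary 3.3.** Let $x=\tilde z^\top W\tilde z-\|\varepsilon\|^2$, so that $J=x-\log\det W$. Profiling out the noise variance gives, up to a constant,
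$$J'=M\log(1+x/\|\varepsilon\|^2)-\log\det W .$$
Inequality (2) now holds in Hilbert–Schmidt norm. Since $\log(1+y^2)\le y$ for $y\ge0$, on the restricted set
$$0\le-\log\det W\le\sqrt\tau\,\|\Psi^\top\|_{HS}\|\hat T_\lambda\|_{HS}=O_P(\sqrt M).$$
Lemma A.1 then gives $x\ge-O_P(\sqrt M)$ uniformly. As $\|\varepsilon\|^2=M+O_P(\sqrt M)$, we have $J'=J+O_P(1)$ wherever $x\le O_P(\sqrt M)$.

Near-minimisers of $J$ satisfy this bound by Step 1. Hence $\inf J'\le\inf J+O_P(1)=O_P(\sqrt M)$, so near-minimisers of $J'$ satisfy it too. They therefore minimise $J$ over the restricted set to within $O_P(1)$. That set contains w.h.p. all the comparison points of Steps 1–3, so the preceding proof applies. ∎

**Proof of Proposition 3.4.** We have $v:=\hat T_\lambda f_0-g_0=(\hat C+\lambda)^{-1}\zeta$, where
$$\zeta=(\hat C_{YX}-\hat CT)f_0-\lambda g_0=O_P(N^{-1/2}).$$
Consequently
$$\langle v,Cv\rangle_\ell\le\|\zeta\|_\ell^2/\lambda+\|C-\hat C\|\,\|\zeta\|_\ell^2/\lambda^2=O_P(N^{-1/2}).$$
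Independence of the samples gives $\|g-Bf_0\|^2=O_P(M/\sqrt N)=O_P(1)$. Hence $G\le\|f_0\|_k^2/\tau+O_P(1)$.

Inequality (5) and the lower bound in (6) hold with $f_0$ in place of $f_\lambda$, because the extra remainder $\lambda g$ is bounded. By (1)–(3), $\sigma_j(B)\ge c\,\sigma_j(D)-O_P(1)$ and $\|B\|_{HS}^2=O_P(M)$. In particular, $F_B$ satisfies (4).

Now use Lemma A.1 to compare $\hat\tau$ with $\tau=M^{-1/2}$ and with $\tau=a/\log M$. As in Steps 1 and 2, we obtain $1/\hat\tau=O_P(\sqrt M)$ and $\hat\tau\log M\to0$. Step 4, with $f_0$ in place of $f_{\hat\lambda}$, gives the result. ∎

### A.2 Proofs of Section 4

Let $a_j=Mj^{-2\gamma}f_{0,j}^2\asymp(n/j)^p$ and $W_j=1-H_j$. Choose the constant in $J$ so that $J=\sum_j\{\log(1+v_j)+W_jZ_j^2-\varepsilon_j^2\}$. Its mean is
$$\bar J(v)=\sum_j\varphi(v_j;a_j),\qquad\varphi(v;a)=\phi(v)+\frac a{1+v},\qquad\frac{\partial\varphi}{\partial\log v}=\frac{v(v-a)}{(1+v)^2}. \tag{9}$$
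In both models $j^bv_j$ is nonincreasing. With $\nu=\#\{j:v_j\ge1\}$,
$$\bar J\gtrsim\nu+\sum_{j>\nu}a_j\asymp\nu+n^p(1+\nu)^{1-p}. \tag{10}$$
Write $\bar J_*$ for the infimum of $\bar J$ over the hyperparameters.

**Lemma A.4 (Concentration).** *Any choice that minimises $J$ to within $O_P(1)$ has $\bar J\le\bar J_*+O_P(\bar J_*^{2/3})$.*

*Proof.* With $\mu_j=\mathbb EZ_j$,
$$J-\bar J=2\sum_jW_j\mu_j\varepsilon_j-\sum_jH_j(\varepsilon_j^2-1).$$
The tail sums $\sum_{j\ge r}\mu_j\varepsilon_j$ are distributed as a Brownian motion at the times $\sum_{j\ge r}a_j$. The law of the iterated logarithm therefore gives, simultaneously in $r$,
$$\Big|\sum_{j\ge r}\mu_j\varepsilon_j\Big|\le O_P(1)\Big(1+\sum_{j\ge r}a_j\Big)^{2/3},\qquad\Big|\sum_{j\le r}(\varepsilon_j^2-1)\Big|\le O_P(1)\,r^{2/3}.$$
Both $W_j$ and $H_j$ are monotone and lie in $[0,1]$. Summation by parts and Jensen's inequality give
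$$|J-\bar J|\le O_P(1)\Big(1+\sum_jW_ja_j+\sum_jH_j\Big)^{2/3}.$$
For $j>\nu$ we have $v_j\le((\nu+1)/j)^b$, so $\sum_jH_j\lesssim1+\nu$. Thus $|J-\bar J|\le O_P(1)(1+\bar J)^{2/3}$ uniformly. Since $\bar J_*\gtrsim n$ by (10), the claim follows. ∎

**Proof of Theorem 4.1.** All bounds hold w.h.p. Put $u=1/\lambda$, $m=(1+u)^{1/\beta}$ and $\delta=p-b=2(s-\alpha)$.

*Localisation.* If $\delta<2\beta+1$, the admissible choice $v_j=(n/j)^{b+2\beta}$ has $\bar J\lesssim n$. By Lemma A.4 and (10), the minimiser then has $\bar J\lesssim n$ and $\nu\asymp n$. For any $s$, consecutive $v_j$ have bounded ratios, so whenever $\nu\ge1$,
$$v_j\asymp\Big(\frac\nu j\Big)^b\Big(\frac{u+\nu^\beta}{u+j^\beta}\Big)^2 . \tag{11}$$
The last factor is read as one if $u=\infty$.

*The score.* At fixed $\tau/\lambda^2$, differentiation gives $\frac12\partial_uJ=P-Q$, where
$$P=\sum_j\frac{H_jW_jZ_j^2}{u+j^\beta},\qquad Q=\sum_j\frac{H_j}{u+j^\beta}.$$
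At a minimiser with $u<\infty$ we have $P\ge Q$, with equality if $u>0$.

Suppose $\delta\le2\beta$ and $u\le n^\beta$. By (11), $Q\asymp m^{1-\beta}$. The weight of $Z_j^2$ in $P$ has order $(j/n)^b(u+j^\beta)n^{-2\beta}\lesssim n^{-\beta}$ for $j\le n$, and is at most $j^{-\beta}$ otherwise. Using $Z_1^2\asymp M$ and $Z_j^2\le2a_j+2\varepsilon_j^2$, we obtain
$$n^{\delta-2\beta}m^\beta\lesssim P\lesssim n^{\delta-2\beta}\sum_{j\le n}(u+j^\beta)j^{-\delta}+n^{1-\beta}. \tag{12}$$

*Case $\delta\le1$.* If $u>n^\beta$, the claimed bound on $\hat\lambda$ already holds. Otherwise (12) gives $P\lesssim n^{1-\beta}$ for $\delta<1$, so $P\ge Q$ forces $m\gtrsim n$. For $\delta=1$ the bound on $P$ gains a factor $\log n$, and the bound on $m$ loses a power of $\log n$.

*Case $1<\delta\le2\beta$.* The bound $a_1/(1+v_1)\le\bar J\lesssim n$ and (11) give $m\lesssim n^{1-(\delta-1)/(2\beta)}$. The upper bound in (12) is then
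$$O\big(n^{\delta-2\beta}m^\beta+n^{1-\beta}\log n\big)=O(n^{\delta-2\beta}m^\beta)+o(Q).$$
Hence $P\ge Q$ gives $m^{2\beta-1}\gtrsim n^{2\beta-\delta}$. The reverse bound follows from $P=Q$ if $u>0$, and is trivial if $u=0$. Thus $1+1/\hat\lambda\asymp n^{\beta\vartheta}$. At $\delta=2\beta$ this says $\hat\lambda\gtrsim1$, and $\hat f_1=(1+\hat\lambda)(f_{0,1}+o_P(1))$ is inconsistent.

*Case $\delta>2\beta$.* Let $n'=M^{1/(b+2\beta)}$. The function $\bar J$ increases with each $a_j$. Comparing with a smoothness slightly above $\alpha+\beta$ therefore shows that $\bar J_*=o(n')$. So the minimiser has $\bar J=o(n')$ and $1\le\nu=o(n')$.

If $u>\nu^\beta$, then (11) gives $\bar J\gtrsim M/\nu^b\ge n'$, a contradiction. Otherwise the first term of $P$ has order $(1+u)M/\nu^{b+2\beta}\to\infty$, while $Q\le\sum_jj^{-\beta}$. Thus $P>Q$, which forces $u=0$.

*The error for $\delta<2\beta$.* Write $\hat f_j=(1+\hat\lambda j^\beta)\check f_j$, where $\check f_j=H_j(f_{0,j}+j^\gamma\varepsilon_j/\sqrt M)$. First,
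$$\sum_{j\le n}(\check f_j-f_{0,j})^2\lesssim\frac{n^{2\gamma}}M\Big(\bar J+\sum_{j\le n}\varepsilon_j^2\Big)\lesssim n^{-2s}.$$
Second, $\sum_{j\le n}j^{2\beta}\check f_j^2\asymp R_n^2$. Indeed, $H_j\asymp1$ in this range, and the noise contributes $O(n^{2\beta-2s})=O(R_n^2)$. For the lower bound, restrict to $j\le cn$ with $c$ small. There the noise contribution is at most $O(c^p)$ times that of the signal.

Third, (11) gives $(1+\hat\lambda j^\beta)H_j\lesssim(1+\hat\lambda n^\beta)(n/j)^b$ for $j>n$. These coordinates add $O((1+\hat\lambda n^\beta)n^{-s})$ to the error. Altogether,
$$c\,\hat\lambda R_n-O(n^{-s})\le\|\hat f-f_0\|_2\lesssim\hat\lambda R_n+n^{-s}.$$
Since $R_n\gtrsim n^{\beta-s}$, substituting the bounds on $\hat\lambda$ gives the stated rates. They tend to zero for all $s<\alpha+\beta$. ∎

**Proof of Proposition 4.2.** Write $v_j=j^{-b}e^{\psi(j^2)}$ and $a_j=j^{-b}e^{\chi(j^2)}$, where
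$$\psi(x)=\log(M\tau)-2\log(1+\lambda e^{wx}),\qquad\chi(x)=\log M-(s-\alpha)\log x .$$
The function $\psi$ is concave and $\chi$ is convex. We claim that some decreasing affine function $A$ lies between them at every $x>0$.

If $\psi\le\chi$ everywhere, take a separating line. Its slope is negative because $\chi\to-\infty$. Otherwise $\{\psi\ge\chi\}$ is a compact interval in $(0,\infty)$, and we take the chord of $\chi$ over it. Then $\chi\le A\le\psi$ inside the interval, and $\psi\le A\le\chi$ outside it.

Hence $v'_j=j^{-b}e^{A(j^2)}$ lies between $v_j$ and $a_j$. By (9), $\varphi(v'_j;a_j)\le\varphi(v_j;a_j)$ for all $j$. If $A$ has slope $-\kappa$, then $v'$ is the limit as $\lambda\to\infty$ with $w=\kappa/2$ and $M\tau/\lambda^2=e^{A(0)}$. ∎

Dominated convergence gives $\bar J(v')\ge\bar J_*$. The construction also applies when $\psi$ is affine up to some point and $-\infty$ beyond it. Such *truncated* sequences therefore satisfy $\bar J\ge\bar J_*$ as well. Taking $v_j=Mj^{-b}\mathbf 1\{j\le n\}$ shows that $\bar J_*\lesssim n\log n$.

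**Proof of Theorem 4.3.** Fix $R\ge1$. By Lemma A.4, to prove $\hat\lambda\to\infty$ it suffices to rule out a deterministic sequence of parameters with $n\to\infty$ and
$$\lambda\le R,\qquad\bar J(v)\le\bar J_*+n^{3/4}.$$
Suppose one exists. By (10), $\nu=n^{1+o(1)}$. Let $A$, $\kappa$ and $v'$ be as above, and set $\Delta=\psi-A$.

*Step 1: $\psi$ is nearly affine.* For $j\le\nu$ we have $v_j\ge1$. Integrating (9) from $v'_j$ to $v_j$ gives
$$\varphi(v_j;a_j)-\varphi(v'_j;a_j)\gtrsim\min(1,a_j)^2\min\{1,\Delta(j^2)^2\}.$$
The left sides sum to at most $n^{3/4}$, and $\min(1,a_j)\ge n^{-o(1)}$. So $|\Delta(j^2)|\le n^{-1/20}$ for all but $n^{0.85+o(1)}$ indices $j\le\nu$.

Choose three such indices $j_0<j_1<j_2\le\nu$, within $n^{0.9}$ of $0$, $\nu/2$ and $\nu$ respectively. Since $\Delta$ is concave, $|\Delta|\lesssim n^{-1/20}$ on all of $[x_0,x_2]=[j_0^2,j_2^2]$.

*Step 2: $A$ is nearly constant.* We claim that $\lambda_1:=\lambda e^{wx_0}\le eR$. Otherwise $w\ge1/x_0\ge n^{-1.8}$, and $-\psi'\ge w$ beyond $x_0$. As $v_\nu\ge1$, this would give $\log v_j\ge n^{0.2-o(1)}$ for all $j\le\nu/2$, contradicting $\bar J\lesssim n\log n$.

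Let $\bar x=(x_0+x_2)/2$ and $\theta=1-e^{(\psi(\bar x)-\psi(x_0))/2}$. Direct calculation gives
$$2\psi(\bar x)-\psi(x_0)-\psi(x_2)=2\log(1+\theta^2/\lambda_1).$$
The left side is $O(n^{-1/20})$ by Step 1, so $\theta\lesssim n^{-1/40}$. Using Step 1 again, $\kappa\nu^2\lesssim n^{-1/40}$.

*Step 3: truncation does better.* Let $\epsilon=1/(100b)$ and $r=\lceil n^{1+\epsilon}\rceil$. Since $v'_{j_2}\ge1/2$ and $\kappa r^2\to0$, we have $H'_j:=v'_j/(1+v'_j)\ge n^{-b\epsilon-o(1)}$ for $r<j\le2r$. Moreover $\phi(v'_j)\ge H_j'^2/2$, so
$$\varphi(v'_j;a_j)-\varphi(0;a_j)=\phi(v'_j)-a_jH'_j\ge H_j'^2/4-a_j^2 .$$
Setting $v'_j=0$ for $j>r$ therefore lowers $\bar J$ by at least
$$r\big(n^{-2b\epsilon-o(1)}-O(n^{-2p\epsilon})\big)\ge n^{0.98-o(1)},$$
where we used $p>b$. The resulting truncated sequence has $\bar J<\bar J_*$, which is impossible.

Hence $\hat\lambda\to\infty$. By (10), the tuned sequence has $v_1\ge1$ w.h.p. It follows that
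$$|\hat f_1|\ge\tfrac12(1+\hat\lambda)\,|Z_1|/\sqrt M\to\infty .\qquad∎$$
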